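\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\toP}{\overset{P}{\longrightarrow}}

\title{A short proof of the validity of the wild bootstrap for the average treatment effect in observational studies with competing risks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With competing risks, the average treatment effect can be estimated by applying the g-formula to cause-specific Cox models. R\"uhl and Friedrich showed that a wild bootstrap with data-dependent multipliers reproduces the limiting process of this estimator, by means of a long fourth-moment calculation. We give a short proof. Given the data, the bootstrap process is a linear image of independent random walks, and Abel's inequality controls the linear map. The same map yields the limit of the estimator itself, and the fourth-moment condition on the multipliers is not needed.
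\end{abstract}

\section{Introduction}

When treatment is not randomized, absolute risks have to be adjusted for confounding before two groups can be compared. For right-censored data with competing risks, this is often done by fitting a Cox model to each cause-specific hazard and averaging the predicted risk differences over the sample \citep{ozenne}. The resulting estimator of the average treatment effect (ATE) has a Gaussian limit with dependent increments, so confidence bands are computed by resampling. The wild bootstrap achieves this without refitting the models. It was developed for Cox regression by \citet{lin93,lin94}, carried over to competing risks by \citet{lin97} and \citet{cheng}, and extended to non-normal and data-dependent multipliers by \citet{beyersmann} and \citet{dobler17}.

\citet{rf}, henceforth RF, identified the limit of the ATE process (their Theorem~1) and proved that the wild bootstrap reproduces it (their Theorem~3). The laborious step is conditional tightness. They expand a mixed fourth moment of the increments into nine terms, dominate these with the help of a six-term monotone function, and invoke an extension of a moment criterion of Billingsley. The closest alternative is the approach of \citet{bluhmki}, \citet{dobler19} and \citet{dietrich}. These authors resample at the level of hazards and regression coefficients and apply a martingale central limit theorem in a bootstrap filtration. Their theorems assume i.i.d.\ multipliers that are independent of the data, and they do not address the ATE.

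In this paper, we give a short proof of RF's Theorem~3, together with the Theorem~1 to which it refers. From the second line of work we borrow the idea of starting at the level of hazards. The bootstrap process consists of integrals $\int_0^t \hat H(u,t)\,dW^*(u)$ and finite-dimensional terms. Its increments in $t$ are awkward because the integrand depends on $t$, but we never need to estimate them. The integrand has bounded variation in $u$, so the integral is a bounded linear function of the path $W^*$. Given the data, $W^*$ is a random walk, for which Lindeberg's theorem and Doob's inequality suffice. Two points in RF's formulation require care, namely the centring of the estimator and the absence of absolute values in two conditions. Examples in Section~\ref{sec:boot} show that the assertion fails if either is ignored.

Section~\ref{sec:setting} fixes the model and recalls the standard facts on Cox regression. Section~\ref{sec:limit} introduces the linear map and obtains the limit of the estimator. The wild bootstrap is treated in Section~\ref{sec:boot}, and Section~\ref{sec:disc} compares the proofs.

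\section{Setting and Notation}\label{sec:setting}

Let $(\tilde T_i,D_i,A_i,Z_i)$, $i=1,\dots,n$, be i.i.d. Here $\tilde T_i$ is the minimum of the event and censoring times, $D_i\in\{0,\dots,K\}$ is the observed cause ($0$ for censoring), $A_i\in\{0,1\}$ is the treatment, and $Z_i$ is a covariate vector with values in a compact set $\mathcal Z$. The data generate the $\sigma$-field $\mathscr F_\tau$. For $t\in[0,\tau]$ put
\[
X_i=(A_i,Z_i^T)^T,\qquad N_{ki}(t)=\ind\{\tilde T_i\le t,\,D_i=k\},\qquad Y_i(t)=\ind\{\tilde T_i\ge t\}.
\]
Censoring is conditionally independent given $X_i$, and each cause follows a Cox model. Thus $N_{ki}$ has compensator $\int_0^\cdot Y_i(u)\,d\Lambda_k(u\mid X_i)$, where, for $x\in\{0,1\}\times\mathcal Z$,
\[
\Lambda_k(t\mid x)=e^{\beta_k^Tx}\Lambda_{0k}(t),\qquad
S(t\mid x)=e^{-\sum_k\Lambda_k(t\mid x)},\qquad
F_1(t\mid x)=\int_0^tS(u-\mid x)\,d\Lambda_1(u\mid x).
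\]
If the model for cause $k$ omits some covariates, then $x$ denotes the relevant subvector wherever it acts as a regressor for that cause. With $x^{\otimes0}=1$, $x^{\otimes1}=x$ and $x^{\otimes2}=xx^T$, let
\[
s_k^{(r)}(t)=\E\big(Y_1(t)e^{\beta_k^TX_1}X_1^{\otimes r}\big),\qquad
e_k=\frac{s_k^{(1)}}{s_k^{(0)}},\qquad
\Sigma_k=\int_0^\tau\big(s_k^{(2)}-s_k^{(0)}e_k^{\otimes2}\big)\,d\Lambda_{0k}.
\]
Like RF, we assume that the $\Lambda_{0k}$ are continuous (no ties), that $P(Y_1(\tau)=1)>0$, and that the $\Sigma_k$ are positive definite. Then $s_k^{(0)}$ is bounded away from zero. The $s_k^{(r)}$ are mixtures of bounded one-step functions, so they have bounded variation, and so does $e_k$.

Let $\hat\beta_k$ be the partial likelihood estimator, and set
\[
\hat s_k^{(r)}(t)=\frac1n\sum_{i=1}^nY_i(t)e^{\hat\beta_k^TX_i}X_i^{\otimes r},\qquad
\hat\Lambda_{0k}(t)=\frac1n\sum_{i=1}^n\int_0^t\frac{dN_{ki}(u)}{\hat s_k^{(0)}(u)}.
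\]
Substitution into the formulas above defines $\hat\Lambda_k$, $\hat S$, $\hat F_1$, $\hat e_k$ and $\hat\Sigma_k$. We ignore the event, of vanishing probability, that $\hat\beta_k$ or $\hat\Sigma_k^{-1}$ does not exist. Treatment contrasts are integrals with respect to the signed measures
\[
\mu_n=\frac1n\sum_{i=1}^n\big(\delta_{(1,Z_i)}-\delta_{(0,Z_i)}\big),\qquad \mu=\E\mu_n,
\]
both of total variation $2$. The g-formula estimator, its target and the process of interest are
\[
\widehat{ATE}(t)=\int\hat F_1(t\mid x)\,\mu_n(dx),\qquad
ATE_n(t)=\int F_1(t\mid x)\,\mu_n(dx),\qquad
U_n=\sqrt n\,\big(\widehat{ATE}-ATE_n\big).
\]
This centring corresponds to RF's stipulation, just before their Theorem~1, that the covariate vectors are fixed. The population effect $ATE(t)=\int F_1(t\mid x)\,\mu(dx)$ is treated in Section~\ref{sec:pop}.

Integrals $\int_0^t$ extend over $(0,t]$, and $\|\cdot\|$ is the supremum over all free arguments. We write $\Rightarrow$ for weak convergence in $\mathcal D[0,\tau]$, in Euclidean space, or in products of these. All limits have continuous paths, at which Skorokhod convergence is uniform convergence.

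The only result from survival analysis that we import is the large-sample theorem for Cox regression (\citealp{ag}; \citealp[Theorems VII.2.1--VII.2.3]{abgk}), on which RF also rely. It states, first, that
\begin{equation}\label{eq:cons}
\hat\beta_k,\ \hat\Sigma_k,\ \hat\Lambda_{0k},\ \hat s_k^{(r)}\ \text{and}\ \hat e_k\ \text{are consistent, uniformly on }[0,\tau].
\end{equation}
Second, with $B_{nk}=\sqrt n(\hat\beta_k-\beta_k)$ and $W_{nk}(t)=\sqrt n(\hat\Lambda_{0k}-\Lambda_{0k})(t)+B_{nk}^T\int_0^te_k\,d\Lambda_{0k}$,
\begin{equation}\label{eq:cox}
(W_n,B_n)=(W_{nk},B_{nk})_{k\le K}\ \Rightarrow\ (W,B)=(W_k,B_k)_{k\le K}.
\end{equation}
The $2K$ components of the limit are independent, $B_k\sim\mathcal N(0,\Sigma_k^{-1})$, and $W_k$ is a continuous centred Gaussian process with independent increments and variance $\int_0^td\Lambda_{0k}/s_k^{(0)}$. The references assume hazard densities, which the time change $t\mapsto t+\sum_k\Lambda_{0k}(t)$ provides. For bounded covariates, their only stochastic regularity condition is the uniform law of large numbers for $n^{-1}\sum_iY_i(t)e^{\beta^TX_i}X_i^{\otimes r}$. Since this law holds almost surely, \eqref{eq:cons} and \eqref{eq:cox} are also valid conditionally on almost every sequence $Z_1,Z_2,\dots$. Theorems~\ref{thm:limit} and~\ref{thm:wild} and their proofs may therefore be read with the covariates either random or fixed.

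\section{Asymptotic distribution of the g-formula estimator}\label{sec:limit}

We begin with the linear map that governs both the estimator and the bootstrap. For $u,t\in[0,\tau]$ define
\begin{equation}\label{eq:kernels}
\begin{aligned}
q_k(u,t\mid x)&=\ind\{k=1\}\,S(u-\mid x)+F_1(u\mid x)-F_1(t\mid x),\\
H_{k1}(u,t)&=\int q_k(u,t\mid x)\,e^{\beta_k^Tx}\,\mu(dx),\\
H_{k2}(t)&=\int\!\!\int_0^tq_k(u,t\mid x)\,\big(x-e_k(u)\big)\,d\Lambda_k(u\mid x)\,\mu(dx).
\end{aligned}
\end{equation}
With $\mu_n$ in place of its limit $\mu$, these are RF's functions $\tilde H_{k1}$ and $\tilde H_{k2}$. For c\`adl\`ag paths $w_k$ with $w_k(0)=0$ and vectors $b_k$, put
\[
\Phi(w,b)(t)=\sum_{k=1}^K\Big(\int_0^tH_{k1}(u,t)\,dw_k(u)+H_{k2}(t)^Tb_k\Big).
\]
We have $H_{k1}(u,t)=\alpha_k(u)+\eta_k(t)$ for continuous functions $\alpha_k,\eta_k$ of bounded variation. Integration by parts turns the integral into $H_{k1}(t,t)w_k(t)-\int_0^tw_k\,d\alpha_k$, which defines it for every c\`adl\`ag $w_k$. Hence $\Phi$ is linear, is bounded for the supremum norm, and preserves continuity of paths. In particular, $U=\Phi(W,B)$ is a continuous centred Gaussian process. By the independence in \eqref{eq:cox}, its covariance is RF's function
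\[
\xi(t_1,t_2)=\sum_{k=1}^K\Big(\int_0^{t_1\wedge t_2}H_{k1}(u,t_1)H_{k1}(u,t_2)\,\frac{d\Lambda_{0k}(u)}{s_k^{(0)}(u)}+H_{k2}(t_1)^T\Sigma_k^{-1}H_{k2}(t_2)\Big).
\]

Let $\|f\|_V$ be the sum of $\|f\|$ and the total variation of $f$. If $w$ is c\`adl\`ag and of bounded variation with $w(0)=0$, then Abel's inequality states that
\begin{equation}\label{eq:abel}
\Big|\int_0^tf\,dw\Big|\le\|f\|_V\,\|w\|.
\end{equation}
No continuity of $f$ is required. Indeed, on $[0,t]$ the Jordan decomposition writes $f-f(t)$ as a difference of two non-increasing functions that vanish at $t$. Each of them is a mixture of indicators of initial intervals, and such an indicator has integral at most $\|w\|$ in absolute value.

By a \emph{plug-in version} $\Phi_n$ of $\Phi$ we mean the map obtained when, in \eqref{eq:kernels}, $\mu$ is replaced by $\mu_n$ and some or all of the symbols $S,F_1,\beta_k,e_k,\Lambda_k$ receive hats. The next lemma shows that these replacements are harmless. The step-function approximation in its proof is a standard device \citep[cf.][]{gill}.

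\begin{lemma}\label{lem:plug}
Let $\Phi_n$ be a plug-in version of $\Phi$. Suppose that $(w_n,b_n)\Rightarrow(W,B)$, where the paths $w_{nk}$ have bounded variation and start at $0$. Then $\|\Phi_n(w_n,b_n)-\Phi(w_n,b_n)\|\toP0$, however $(w_n,b_n)$ depends on the data.
\end{lemma}

\begin{proof}
We first check that the kernels $H^n_{k1},H^n_{k2}$ of $\Phi_n$ are uniformly consistent. By \eqref{eq:cons}, $\hat\Lambda_k$ and $\hat S$ are consistent uniformly in $(t,x)$. By \eqref{eq:abel}, with $x$ suppressed,
\[
\Big|\int_0^t\hat f\,d\hat\Lambda_k-\int_0^tf\,d\Lambda_k\Big|\le\|\hat f-f\|\,\hat\Lambda_k(\tau)+\|f\|_V\,\|\hat\Lambda_k-\Lambda_k\|.
\]
Taking $f=S$ shows that $\hat F_1$ is uniformly consistent. Next take for $f$ the coordinates of $q_k(\cdot,t\mid x)(x-e_k)$, whose variation norms are bounded uniformly in $(t,x)$. It follows that the hats change both $\mu$-integrands in \eqref{eq:kernels} by $o_P(1)$, uniformly. The true integrands are continuous on a compact set of triples $(u,t,x)$, so their $\mu_n$-integrals converge uniformly to their $\mu$-integrals by the strong law of large numbers. Thus $\|H^n_{kj}-H_{kj}\|=o_P(1)$ for $j=1,2$. This settles the terms with $b_{nk}=O_P(1)$.

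Now let $h_n=H^n_{k1}-H_{k1}$. Since $S$, $F_1$ and their estimators are monotone, $\sup_t\|h_n(\cdot,t)\|_V=O_P(1)$. For a path $w$, let $w^{[m]}(u)=w(\tau\lfloor mu/\tau\rfloor/m)$. This step function has at most $m$ jumps, each of size at most $2\|w\|$. Hence \eqref{eq:abel} gives
\[
\sup_t\Big|\int_0^th_n(u,t)\,dw_{nk}(u)\Big|\le\sup_t\|h_n(\cdot,t)\|_V\,\big\|w_{nk}-w_{nk}^{[m]}\big\|+2m\,\|h_n\|\,\|w_{nk}\|.
\]
For fixed $m$, the last term is $o_P(1)$ and $\|w_{nk}-w_{nk}^{[m]}\|\Rightarrow\|W_k-W_k^{[m]}\|$. This limit tends to $0$ almost surely as $m\to\infty$, because $W_k$ is continuous.
\end{proof}

The limit of the estimator now follows from the usual linearization of the cumulative incidence function \citep{cheng}.

\begin{theorem}\label{thm:limit}
$U_n\Rightarrow U$ in $\mathcal D[0,\tau]$.
\end{theorem}

\begin{proof}
All remainders in this proof are uniform in $(t,x)$. Let $L_k=\sqrt n(\hat\Lambda_k-\Lambda_k)$. By \eqref{eq:cox} and a Taylor expansion of the exponential function,
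\begin{equation}\label{eq:L}
L_k(t\mid x)=e^{\beta_k^Tx}W_{nk}(t)+B_{nk}^T\int_0^t\big(x-e_k(u)\big)\,d\Lambda_k(u\mid x)+o_P(1).
\end{equation}
In particular $\|L_k\|=O_P(1)$, so that $\sqrt n(\hat S-S)=-S\sum_kL_k+o_P(1)$. Suppressing $x$, and using the continuity of $\Lambda_1$ and then Fubini's theorem, we obtain
\begin{align*}
\sqrt n(\hat F_1-F_1)(t)&=\int_0^t\hat S(u-)\,dL_1(u)+\int_0^t\sqrt n(\hat S-S)\,d\Lambda_1\\
&=\int_0^t\hat S(u-)\,dL_1(u)-\sum_k\int_0^tL_k\,dF_1+o_P(1)\\
&=\sum_k\int_0^t\big(\ind\{k=1\}\hat S(u-)+F_1(u)-F_1(t)\big)\,dL_k(u)+o_P(1).
\end{align*}
Insert \eqref{eq:L}. Its remainder contributes $o_P(1)$ by \eqref{eq:abel}, since the integrands have variation norm at most $4$. Integration with respect to $\mu_n$ yields $U_n=\Phi_n(W_n,B_n)+o_P(1)$, where $\Phi_n$ is the plug-in version with a hat on $S$ only. Now apply Lemma~\ref{lem:plug}, \eqref{eq:cox} and the continuous mapping theorem.
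\end{proof}

\section{Resampling-based approximations}\label{sec:boot}

We say that processes converge \emph{conditionally} if their laws given $\mathscr F_\tau$ converge weakly in probability. Equivalently, every subsequence has a further subsequence along which these laws converge weakly almost surely. This is the mode of convergence established by RF.

\subsection{Wild bootstrap}

Let $\hat\Phi_n$ be the plug-in version with hats everywhere, and let $\hat H_{k1},\hat H_{k2}$ be its kernels. For multipliers $G_1,\dots,G_n$, which may depend on $n$ and on the data, the wild bootstrap process of RF is
\[
\hat U_n(t)=\frac1{\sqrt n}\sum_{k=1}^K\sum_{i=1}^nG_i\Big(\int_0^t\frac{\hat H_{k1}(u,t)}{\hat s_k^{(0)}(u)}\,dN_{ki}(u)+\hat H_{k2}(t)^T\hat\Sigma_k^{-1}\int_0^\tau\big(X_i-\hat e_k(u)\big)\,dN_{ki}(u)\Big).
\]

\begin{theorem}\label{thm:wild}
Given $\mathscr F_\tau$, let $G_1,\dots,G_n$ be independent with means $m_i$ and variances $\sigma_i^2$. Suppose that
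\begin{enumerate}
\item[(a)] $n^{-1/2}\sum_i|m_i|\toP0$;
\item[(b)] $n^{-1}\sum_i|\sigma_i^2-1|\toP0$;
\item[(c)] $n^{-1}\sum_i\E\big((G_i-m_i)^2\,\ind\{(G_i-m_i)^2>\epsilon n\}\mid\mathscr F_\tau\big)\toP0$ for every $\epsilon>0$.
\end{enumerate}
Then $\hat U_n$ converges conditionally in $\mathcal D[0,\tau]$ to $U$, the weak limit of $U_n$.
\end{theorem}

This contains Theorem~3 of RF. Their conditions (i) and (ii), read as $\sqrt n\max_i|m_i|\toP0$ and $\max_i|\sigma_i^2-1|\toP0$, imply (a) and (b). Their condition (iv) is conditional independence. Their condition (v) is (c) with $n$ replaced by $\sum_j\sigma_j^4=n(1+o_P(1))$. Their fourth-moment condition (iii) is not used.

The absolute values in (i) and (ii) appear in Theorem~1 of \citet{dobler17}, which RF follow, but are missing from RF's preprint. They are needed. As printed, (i) allows arbitrarily negative means provided that one mean is zero, and (ii) only asks that $\max_i\sigma_i^2\toP1$. For instance, independent multipliers $G_1\sim\mathcal N(0,1)$ and $G_2,\dots,G_n\sim\mathcal N(0,1/4)$ satisfy all the printed conditions. Yet Theorem~\ref{thm:wild}, applied to $2G_i$, shows that they produce the limit $U/2$.

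The proof uses one more lemma, a version of the invariance principle of Donsker and \citet{prokhorov}. Its short proof is given in the appendix.

\begin{lemma}\label{lem:walk}
For each $n$, let $G_1,\dots,G_n$ be independent and satisfy (a)--(c) without conditioning. Let $t_i>0$ and $c_i\in\mathbb R^d$ be non-random, possibly depending on $n$, with $\max_i|c_i|=O(1)$. Suppose that $n^{-1}\sum_ic_i^{\otimes2}\ind\{t_i\le t\}\to\Gamma(t)$ for all $t\in[0,\tau]$, where $\Gamma$ is continuous. Then
\[
R_n(t)=\frac1{\sqrt n}\sum_{i=1}^nG_ic_i\ind\{t_i\le t\}
\]
converges weakly to a continuous centred Gaussian process with covariance $\Gamma(s\wedge t)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:wild}]
Define
\[
c_k(u,x)=\begin{pmatrix}1/s_k^{(0)}(u)\\ \Sigma_k^{-1}\big(x-e_k(u)\big)\end{pmatrix},\qquad
R_{nk}(t)=\frac1{\sqrt n}\sum_{i=1}^nG_i\int_0^t\hat c_k(u,X_i)\,dN_{ki}(u),
\]
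where $\hat c_k$ is the plug-in estimator of $c_k$. Let $W^*_{nk}$ be the first coordinate of $R_{nk}$, and let $B^*_{nk}$ consist of the remaining coordinates at time $\tau$. Then, exactly,
\[
\hat U_n=\hat\Phi_n(W_n^*,B_n^*).
\]

The function $c_k$ is bounded, and $\|\hat c_k-c_k\|\toP0$ by \eqref{eq:cons}. The strong law of large numbers and the form of the compensator give
\begin{equation}\label{eq:gamma}
\frac1n\sum_{i=1}^n\int_0^t\hat c_k(u,X_i)^{\otimes2}\,dN_{ki}(u)\toP\Gamma_k(t)=\int_0^t\E\big(c_k(u,X_1)^{\otimes2}Y_1(u)e^{\beta_k^TX_1}\big)\,d\Lambda_{0k}(u).
\end{equation}
The convergence is uniform in $t$, because the associated quadratic forms are monotone and $\Gamma_k$ is continuous. Since $s_k^{(1)}-e_ks_k^{(0)}=0$, the matrix $\Gamma_k(t)$ is block diagonal. Its first entry is $\int_0^td\Lambda_{0k}/s_k^{(0)}$, and its other block equals $\Sigma_k^{-1}$ at $t=\tau$. This is the covariance structure of $(W_k,B_k)$.

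Given a subsequence, choose a further one along which $\|\hat c_k-c_k\|\to0$, the uniform convergence \eqref{eq:gamma}, and (a)--(c) for all rational $\epsilon$ hold almost surely. Fix the data outside the exceptional null set. Lemma~\ref{lem:walk} applies to $R_{nk}$, with time $\tilde T_i$ and weight $\hat c_k(\tilde T_i,X_i)$ if $N_{ki}(\tau)=1$, and weight $0$ otherwise. The walks $R_{n1},\dots,R_{nK}$ are independent, because no individual contributes to two of them. Hence $(W_n^*,B_n^*)$ converges conditionally to $(W,B)$. By the continuous mapping theorem, $\Phi(W_n^*,B_n^*)$ converges conditionally to $U$.

By bounded convergence, $(W_n^*,B_n^*)\Rightarrow(W,B)$ also holds unconditionally. Lemma~\ref{lem:plug} and Markov's inequality therefore give
\[
P\big(\|\hat U_n-\Phi(W_n^*,B_n^*)\|>\epsilon\mid\mathscr F_\tau\big)\toP0\qquad\text{for every }\epsilon>0,
\]
and Slutsky's lemma completes the proof.
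\end{proof}

\subsection{Centring at the population effect}\label{sec:pop}

This subsection is not needed for the theorems above. It explains why $U_n$ has to be centred at $ATE_n$ and what to do if the population effect is the target. Let $g(t,z)=F_1(t\mid1,z)-F_1(t\mid0,z)$, with plug-in estimator $\hat g$. Then
\[
\sqrt n\,\big(\widehat{ATE}-ATE\big)=U_n+V_n,\qquad V_n(t)=\frac1{\sqrt n}\sum_{i=1}^n\big(g(t,Z_i)-ATE(t)\big).
\]
RF write $ATE$ in the definition of their process and discard $V_n$ in the first step of the proof of their Lemma~1. From that step on, they work with the process called $U_n$ here. The term $V_n$ is not negligible in general; it corresponds to the first part of the influence function of \citet{ozenne}. To imitate it, take i.i.d.\ standard normal $G_i'$, independent of the data and of the $G_i$, and put
\[
\hat V_n(t)=\frac1{\sqrt n}\sum_{i=1}^nG_i'\big(\hat g(t,Z_i)-\widehat{ATE}(t)\big).
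\]

\begin{corollary}\label{cor:pop}
Let $V$ be a continuous centred Gaussian process, independent of $U$, with covariance $\operatorname{Cov}(g(s,Z_1),g(t,Z_1))$. Then $\sqrt n(\widehat{ATE}-ATE)\Rightarrow U+V$. Under the conditions of Theorem~\ref{thm:wild}, $\hat U_n+\hat V_n$ converges conditionally to the same process.
\end{corollary}

The proof is in the appendix. With population centring, $\hat U_n$ alone thus has the correct limit only if $g(t,Z_1)$ is almost surely constant for every $t$. As an example, let $K=1$ and $\tau=1$, let there be no censoring, let $A_1,Z_1$ be independent Bernoulli$(1/2)$ variables, and let $\Lambda_1(t\mid a,z)=2^{a+z}t$. All assumptions hold, but $g(\log2,0)=1/4$ and $g(\log2,1)=3/16$.

\section{Discussion}\label{sec:disc}

Each tool used above is classical. The saving comes from proving weak convergence before applying the time-dependent kernels. At that stage the increments are independent, and the only covariance to be computed is \eqref{eq:gamma}. Lemma~\ref{lem:plug} then serves the estimator and the bootstrap alike. This removes the moment expansion and the monotone majorant of RF, and with them the fourth-moment assumption. In particular, Theorem~\ref{thm:wild} covers any i.i.d.\ multipliers with mean $0$ and variance $1$ that are independent of the data.

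In contrast to the martingale approach, the bootstrap argument requires no martingale central limit theorem, and no functional delta method is needed to pass to the ATE. Of the theory of Cox regression it uses only the consistency statement \eqref{eq:cons}. Asymptotic normality \eqref{eq:cox} enters only in Theorem~\ref{thm:limit}. Data-dependent multipliers cause no additional work, since the data are held fixed when Lemma~\ref{lem:walk} is applied. We have not revisited RF's separate Theorem~2 on Efron's bootstrap, whose weights are dependent and also perturb the risk sets.

\appendix
\section*{Appendix}

We use the basic criterion of \citet[Theorem~15.5]{billingsley}. If random elements $R_n$ of $\mathcal D[0,\tau]$ satisfy $R_n(0)=0$ and
\begin{equation}\label{eq:tight}
\lim_{\delta\downarrow0}\limsup_{n\to\infty}P\Big(\sup_{|t-s|\le\delta}|R_n(t)-R_n(s)|>\epsilon\Big)=0\qquad\text{for all }\epsilon>0,
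\end{equation}
then they are tight and every weak limit has continuous paths.

\begin{proof}[Proof of Lemma~\ref{lem:walk}]
We follow the classical block argument for Donsker's theorem. By (a), centring the $G_i$ changes $R_n$ uniformly by $o(1)$, so assume that $m_i=0$. The process $R_n$ has independent increments. By (b), the covariance matrix of $R_n(t)-R_n(s)$ tends to $\Gamma(t)-\Gamma(s)$ for $s\le t$. By (c) and the boundedness of the $c_i$, the summands satisfy Lindeberg's condition. Each increment therefore converges to $\mathcal N(0,\Gamma(t)-\Gamma(s))$, which gives the finite-dimensional convergence.

It remains to verify \eqref{eq:tight} for each coordinate, so let $d=1$. Put $u_j=j\tau/m$ and $\gamma_j=\Gamma(u_j)-\Gamma(u_{j-1})$, and let $\zeta$ be standard normal. Doob's maximal inequality for the submartingale $(|R_n(t)-R_n(u_{j-1})|-\epsilon)^+$ gives
\begin{align*}
P\Big(\sup_{u_{j-1}\le t\le u_j}|R_n(t)-R_n(u_{j-1})|\ge2\epsilon\Big)&\le\frac1\epsilon\,\E\big(|R_n(u_j)-R_n(u_{j-1})|-\epsilon\big)^+\\
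&\longrightarrow\frac1\epsilon\,\E\big(\sqrt{\gamma_j}\,|\zeta|-\epsilon\big)^+\le\frac{3\gamma_j^2}{\epsilon^4}.
\end{align*}
The expectations converge because the second moments are bounded, and the last step uses $(|y|-\epsilon)^+\le y^4/\epsilon^3$. Two points at distance at most $\tau/m$ lie in the same block or in adjacent blocks. Summing over $j$, we obtain
\[
\limsup_{n\to\infty}P\Big(\sup_{|t-s|\le\tau/m}|R_n(t)-R_n(s)|>6\epsilon\Big)\le\frac{3\,\Gamma(\tau)}{\epsilon^4}\max_j\gamma_j.
\]
The right-hand side tends to $0$ as $m\to\infty$, since $\Gamma$ is continuous.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pop}]
The functions $g(\cdot,z)$ have uniformly bounded densities with respect to $\Lambda_{01}$. Hence $V_n(t)=\int_0^tJ_n\,d\Lambda_{01}$, where $J_n(u)$ is $n^{-1/2}$ times a sum of $n$ independent, centred, uniformly bounded variables. By the Cauchy--Schwarz inequality,
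\[
|V_n(t)-V_n(s)|^2\le|\Lambda_{01}(t)-\Lambda_{01}(s)|\int_0^\tau J_n^2\,d\Lambda_{01}.
\]
The last integral has bounded expectation, so $V_n$ satisfies \eqref{eq:tight}. The central limit theorem then gives $V_n\Rightarrow V$. Now $V_n$ is a function of the covariates, and Theorem~\ref{thm:limit} holds conditionally on almost every covariate sequence. Thus $\E\big(f(U_n)h(V_n)\big)\to\E f(U)\,\E h(V)$ for bounded continuous $f$ and $h$, and $U_n+V_n\Rightarrow U+V$ follows.

For the second assertion, pass to a subsequence along which $\hat\beta_1$, $\hat\Lambda_{01}$ and $\hat F_1$ converge uniformly almost surely, and fix the data. The displayed inequality, with hats, gives \eqref{eq:tight} for $\hat V_n$. This process is centred Gaussian, and its covariance converges to that of $V$ by the strong law of large numbers. So $\hat V_n$ converges conditionally to $V$. It is conditionally independent of $\hat U_n$, and Theorem~\ref{thm:wild} finishes the proof.
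\end{proof}

\end{document}
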